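\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lo}{\underline{\mathcal E}}
\newcommand{\up}{\overline{\mathcal E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\dist}{dist}

\title{A Square-Root Law for the Markovian Incremental Subgradient Algorithm with Several Periodic Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markovian incremental subgradient algorithm averages the steps of $M$ Markov chains, which may run in classes of different periods $d_1,\dots,d_M$. Its known error bound for a constant stepsize grows with the least common multiple of the periods. We study the worst-case long-run mean error per unit stepsize, for exact subgradients, recurrent initial states and unrestricted dimension. On networks of disjoint cycles, this error is bounded by a constant times the power mean of order $\alpha$ of the periods if and only if $\alpha\ge1/2$. For every transition matrix with one chain per class, we construct functions whose error at every iteration is at least of order $A=M^{-2}\sum_{\ell,\ell'}\min\{d_\ell,d_{\ell'}\}$. With one chain per cycle, this is always sharp within a logarithmic factor. For random lengths it is sharp in expectation within a constant factor and an additive polylogarithmic term, whereas some exceptional lengths cost an extra factor $\sqrt{\log\max_\ell d_\ell}$. For $M$ chains placed at random on one cycle of length $m$, the expected worst-case error has order $1+m/M$.

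\noindent\textbf{keywords:} Incremental subgradient method, periodic Markov chains, lower bounds, parallel algorithms.
\end{abstract}

\section{Introduction}

With a constant stepsize $\lambda$, an incremental subgradient method solves a convex problem only up to an error that depends on the order in which the summands are visited. For a cyclic pass over the average of $m$ functions with subgradients bounded by $C$, Nedi\'c and Bertsekas~\cite{NB} bound this error by $O(\lambda C^2m)$. Routes generated by one ergodic Markov chain are treated in~\cite{RNV,JRJ,DAJJ}, where a recurrence or mixing time takes the place of $m$.

Massambone, Costa and Helou~\cite{MCH} introduced the Markovian Incremental Stochastic Subgradient Algorithm (MISSA), in which $M$ chains run in parallel and the transition matrix may have several recurrent classes with different periods. Let $\delta$ be the least common multiple of these periods. For exact subgradients and small $\lambda$, their Theorem~2 bounds the lower limit of the expected error at the iterations $\delta k$, with a leading term proportional to $\delta\lambda\ln(1/\lambda)$. The number $\delta$ can be superpolynomial in the number of agents, and the bound shows no benefit from parallel chains. We ask how the error really depends on the periods.

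Later work does not answer this question. Biyikoglu and Srikant~\cite{BS} use Poisson's equation to obtain bounds without a logarithm for one irreducible, possibly periodic chain, when the state-dependent part of the subgradient is Lipschitz. Adding up single-chain estimates of this type leads to the arithmetic mean of the periods. Linear speedup in the number of chains is known for stochastic approximation with Lipschitz updates and mixing chains~\cite{KSJM,DASA}, and multi-token methods with other communication rules are studied in~\cite{YC}. Here the functions are nonsmooth and the chains need not mix.

Let $d_\ell$ be the period of chain $\ell$. Measuring errors in units of $\lambda C^2$, with exact subgradients and unrestricted dimension, our contributions are the following.
\begin{enumerate}
\item[(a)] We prove a lower bound for every transition matrix and all recurrent initial states. With one chain per class it has order $A=M^{-2}\sum_{\ell,\ell'}\min\{d_\ell,d_{\ell'}\}$. Thus averaging over many classes of comparable periods leaves an error of the order of one period, even when the periods are pairwise coprime.
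\item[(b)] We prove an upper bound in the same generality. On disjoint cycles it is $O((M^{-1}\sum_\ell\sqrt{d_\ell})^2)$, and no power mean of lower order can replace it.
\item[(c)] We obtain matching orders for randomly placed chains on one cycle and, apart from an additive polylogarithmic term, for cycles of random lengths with one chain each.
\item[(d)] We show that the sizes of the periods do not determine the order of the error. Changing each period by a factor smaller than two can multiply the error by an unbounded factor.
\end{enumerate}
The lower bounds hold at every iteration, so they limit any improvement of \cite[Theorem~2]{MCH}. The upper bounds concern the long-run mean error, and hence the lower limit over all iterations. We do not claim them for the particular subsequence $\delta k$.

Section~\ref{sec:alg} fixes the setting, Section~\ref{sec:an} contains the general bounds, Section~\ref{sec:ex} presents the example in~(d), and Section~\ref{sec:con} concludes.

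\section{The Algorithm}\label{sec:alg}

\subsection{Problem formulation}

Agent $i\in\{1,\dots,m\}$ holds a convex function $f_i:\R^n\to\R$. A \emph{network} consists of a transition matrix $P$ on the agents and the initial states of $M$ chains $s_1,\dots,s_M$. These states are recurrent, so each chain stays in a known class. We index by $v$ the classes that contain a chain. Class $v$ has period $\delta_v$ and contains $M_v$ chains, and we put $w_v=M_v/M$ and $\delta_{\max}=\max_v\delta_v$. The class of chain $\ell$ has period $d_\ell$ and stationary distribution $\pi_\ell$. With the Ces\`aro weights of~\cite{MCH}, the problem is
\[
f^*=\min_{x\in X}f(x),\qquad f=\sum_i\omega_if_i,\qquad \omega=\frac1M\sum_\ell\pi_\ell .
\]

\subsection{Algorithm description}

From $x_0\in X$, MISSA with constant stepsize and exact subgradients computes
\begin{equation}\label{eq:alg}
x_{t+1}=\mathcal P_X\Big(x_t-\frac\lambda M\sum_{\ell=1}^Mg_{\ell,t}\Big),
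\qquad g_{\ell,t}\in\partial f_{s_\ell(t+1)}(x_t),
\end{equation}
where $\mathcal P_X$ is the Euclidean projection. We call the network \emph{cyclic} if $P$ is a permutation matrix. Its classes are then disjoint cycles of lengths $\delta_v$.

In any network, class $v$ splits into cyclic subclasses $(v,p)$, $p\in\Z_{\delta_v}$, each of $\omega$-mass $w_v/\delta_v$. At iteration $t$, a chain $\ell$ of this class \emph{uses} the subclass $(v,p_\ell+t)$, where $p_\ell$ is its \emph{phase}. The occupied phases cut $\Z_{\delta_v}$ into arcs. We assign to chain $\ell$ the arc from $p_\ell$ to the next occupied phase, and denote its length by $\gamma_\ell\in[1,\delta_v]$. The subclass used by $\ell$ at time $t$ was used by no chain at the times $t-\gamma_\ell+1,\dots,t-1$.

Give an arc of length $\gamma$ in class $v$ the mass $w_v\gamma/\delta_v$. For $j\ge0$, let $a_j$ be the fraction of chains with $\gamma_\ell\in[2^j,2^{j+1})$, and let $b_j$ be the total mass of the arcs with length in this range. If no two chains share a class, then $\gamma_\ell=d_\ell$ and $a_j=b_j$.

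\section{Error analysis}\label{sec:an}

\subsection{Assumptions}

\emph{Notations}: The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants. Norms are Euclidean unless indicated, and $u_+=\max\{u,0\}$.

\begin{assumption}\label{as1}
The set $X$ is nonempty, convex and compact, and all subgradients of the $f_i$ at points of $X$ have norm at most $C$.
\end{assumption}

\begin{assumption}\label{as2}
The chains are independent, and the subgradients in \eqref{eq:alg} are selected without knowledge of future transitions.
\end{assumption}

For a given network, define
\[
\lo=\sup\ \inf_{t\ge0}\frac{\EE f(x_t)-f^*}{\lambda C^2},
\qquad
\up=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\frac{\EE f(x_t)-f^*}{\lambda C^2}.
\]
The suprema run over all dimensions, sets, functions, initial points and subgradient selections that satisfy the assumptions. Clearly $\lo\le\up$. Replacing $x$ by $x/(\lambda C)$ and $f_i$ by $f_i(\lambda C\,\cdot)/(\lambda C^2)$ shows that neither quantity depends on $\lambda$ or $C$.

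The bounds involve
\[
A=\frac1{M^2}\sum_{\ell,\ell'}\min\{d_\ell,d_{\ell'}\},\qquad
B=\sum_vw_v\sqrt{\lceil\delta_v/M_v\rceil},
\]
and the Ces\`aro mixing times
\[
\tau_\ell=\max\Big\{1,\ \sup_{h\ge1}\max_i\frac12\Big\|\sum_{k=1}^h\big(P^k(i,\cdot)-\pi_\ell\big)\Big\|_1\Big\},
\]
where $i$ ranges over the class of chain $\ell$. These times are finite, because the Ces\`aro limit $\bar P$ satisfies $\sum_{k=1}^h(P^k-\bar P)=(P-P^{h+1})(I-P+\bar P)^{-1}$. In a cyclic network, $\tau_\ell\le d_\ell$.

\subsection{Analysis}

We first state the results. The first two hold for every transition matrix.

\begin{theorem}\label{th:low}
Every network satisfies
\begin{equation}\label{eq:low}
\lo\gtrsim1+\sum_j2^ja_jb_j .
\end{equation}
In particular, $\lo\gtrsim B^2/\log(2\delta_{\max})$. If no two chains share a class, then $\lo\gtrsim A$.
\end{theorem}

\begin{theorem}\label{th:up}
Every network satisfies $\ \up\lesssim\big(\frac1M\sum_\ell\sqrt{\tau_\ell}\big)^2$.
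\end{theorem}

\begin{corollary}\label{cor}
A cyclic network with one chain per cycle satisfies
\[
A\lesssim\lo\le\up\lesssim B^2\lesssim A\log(2\delta_{\max}).
\]
For $\alpha>0$, a bound $\up\le c_\alpha(\frac1M\sum_\ell d_\ell^\alpha)^{1/\alpha}$ holds for all cyclic networks, with some constant $c_\alpha$, if and only if $\alpha\ge1/2$. The same is true of $\lo$.
\end{corollary}

For instance, take $M-1$ cycles of length one and one cycle of length $M^2$, each with one chain. Then $\delta=M^2$ and the arithmetic mean of the periods is about $M$, but the error has order one.

In the next two theorems the network is drawn at random first, and the worst functions are chosen afterwards.

\begin{theorem}\label{th:phase}
Fix the cycles of a cyclic network and the numbers $M_v$. Place the chains independently and uniformly on their cycles. Then $\EE\,\up\lesssim B^2$. For a single cycle of length $m$,
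\[
\EE\,\lo\asymp\EE\,\up\asymp1+m/M .
\]
\end{theorem}

\begin{theorem}\label{th:typ}
Fix integers $j_1,\dots,j_M\ge0$ with maximum $J$. Consider a cyclic network with one chain per cycle, whose lengths $d_\ell$ are independent and uniform on the integers of $[2^{j_\ell},2^{j_\ell+1})$. Then
\[
\EE A\lesssim\EE\,\lo\le\EE\,\up\lesssim\EE A+(J+1)^4 .
\]
\end{theorem}

Two auxiliary results precede the proofs. The first turns a periodic sequence into a run of the algorithm. If a subclass $I$ is used at time $s$, we call $s$ a \emph{visit} to $I$.

\begin{lemma}\label{lem:real}
Let $Q\ge2$ be a common multiple of the periods. Let $x_t$ and $g_{\ell,t}$, $t\in\Z_Q$, be vectors with $\|g_{\ell,t}\|\le10$ and $x_{t+1}=x_t-\frac1M\sum_\ell g_{\ell,t}$, where chains with the same class and phase have the same vectors. Suppose that
\begin{equation}\label{eq:int}
\ip{g_{\ell,t}}{x_s-x_t}\le1
\end{equation}
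for every visit $s$ to the subclass used by $\ell$ at time $t$. For a subclass $I$, let $S_I$ be the linear span of the $x_s$ over its visits. Let $\beta_I$ be the maximum of $(-\ip{g_{\ell,t}}{x_t})_+$ over the pairs $(\ell,t)$ such that $\ell$ uses $I$ at time $t$. Then
\[
169\,\lo\ge\min_t\sum_I\omega(I)\big(\dist(x_t,S_I)-\beta_I\big)-1 .
\]
\end{lemma}

\begin{proof}
Let $e_t$, $t\in\Z_Q$, be orthonormal. Put $\tilde x_t=(x_t,2e_t)$ and $\tilde g_{\ell,t}=(g_{\ell,t},2e_t-2e_{t+1})$. Give every agent of $I$ the function
\[
f_I(\tilde x)=\max\Big\{\dist(x,S_I)-1,\ \max_{(\ell,t):\ \ell\text{ uses }I\text{ at }t}\ip{\tilde g_{\ell,t}}{\tilde x-\tilde x_t}\Big\},
\]
where $x$ is the first block of $\tilde x$. It is convex and $13$-Lipschitz. Agents outside the occupied classes receive the zero function.

For $s\ne t$, the second block contributes at most $-4$ to $\ip{\tilde g_{\ell,t}}{\tilde x_s-\tilde x_t}$. Hence, if $\ell$ uses $I$ at time $s$, the affine piece $(\ell,s)$ vanishes at $\tilde x_s$, and every different piece is negative there by \eqref{eq:int}. So $f_I$ is differentiable at $\tilde x_s$ with gradient $\tilde g_{\ell,s}$.

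Take $\lambda=1$, and let $X$ be a ball about the origin that contains all $\tilde x_t$. Started at $\tilde x_0$, the algorithm follows $(\tilde x_t)$ for every realization of the chains. Finally, $f_I(\tilde x_t)\ge\dist(x_t,S_I)-1$, $f_I(0)\le\beta_I$ and $f^*\le f(0)$.
\end{proof}

For the upper bounds we take $\lambda=C=1$, fix an instance, and set $x_t=x_0$ for $t<0$. Choose a nonprincipal ultrafilter along which the mean error over $T$ iterations tends to its upper limit. For a bounded random sequence $\xi_t$, let $\Av\xi_t$ be the limit of $T^{-1}\sum_{t<T}\EE\xi_t$ along this ultrafilter. The functional $\Av$ is linear, positive and invariant under shifts of $t$. Our task is to bound $\Av f(x_t)-f^*$. Write
\[
\phi_t=\frac1M\sum_\ell f_{s_\ell(t+1)},\qquad
\Phi_h=\Av\phi_{t+h}(x_t),\qquad
\rho(h)^2=\Av\|x_{t+h}-x_t\|^2,
\]
and $\psi_\ell(h)=\Av\ip{g_{\ell,t}}{x_{t-h}-x_t}$. The second lemma limits how fast the iterates can move.

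\begin{lemma}\label{lem:basic}
We have $\Phi_0\le f^*+1/2$ and, for all $h\ge0$,
\[
\rho(h+1)^2-\rho(h)^2\le1+\frac2M\sum_\ell\psi_\ell(h)\le1+2(\Phi_h-\Phi_0).
\]
\end{lemma}

\begin{proof}
For $y\in X$, nonexpansiveness of the projection and convexity give
\[
\|x_{t+1}-y\|^2-\|x_t-y\|^2\le1+\frac2M\sum_\ell\ip{g_{\ell,t}}{y-x_t}\le1+2\big(\phi_t(y)-\phi_t(x_t)\big).
\]
Apply $\Av$ with $y=x_{t-h}$ to get the second claim. For the first, let $y$ be a minimizer. The left side then has average zero, and $\Av\phi_t(y)=f^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
With $f_i(x)=|x|$, $X=[-1,1]$, $\lambda=1$ and $x_0=1/2$, the iterates alternate between $\pm1/2$. Hence $\lo\ge1/2$.

Let $Q\ge4\delta_{\max}$ be a common multiple of the periods, and let $y^L_t$ be the curves of Lemma~\ref{lem:tent} in the Appendix. We use one orthogonal block for each $j\ge3$ with $a_j>0$, and set
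\[
x_t=\big(a_j\,y^{2^j}_t\big)_j .
\]
If $\gamma_\ell\in[2^j,2^{j+1})$ with $j\ge3$, let $g_{\ell,t}$ equal $y^{2^j}_t-y^{2^j}_{t+1}$ in block $j$ and zero elsewhere. If $\gamma_\ell<8$, let $g_{\ell,t}=0$. The mean of these vectors is $x_t-x_{t+1}$.

By Lemma~\ref{lem:tent}(iii), the left side of \eqref{eq:int} can be positive only if $t-2^j<s<t$ modulo $Q$. No such $s$ is a visit, since $\gamma_\ell\ge2^j$. The same part of the lemma gives $\beta_I=0$.

Now fix $t$ and an arc of class $v$ that starts at $p$ and has length $\gamma\in[L,2L)$, where $L=2^j\ge8$. For $0<h<\gamma$, the visits to $I=(v,p+t+h)$ nearest to $t$ are $t+h$ and $t+h-\gamma$. For at least $\gamma/2$ values of $h$, both are at distance at least $L/4$ from $t$. For these $h$, the vector $y^L_t$, placed in block $j$, is orthogonal to $S_I$. Therefore
\[
\dist(x_t,S_I)\ge a_j\|y^L_t\|\ge a_j2^j/28 .
\]
Summing over the arcs, Lemma~\ref{lem:real} yields $169\,\lo\ge\frac1{56}\sum_{j\ge3}2^ja_jb_j-1$. The terms with $j<3$ add up to at most $4$. Together with $\lo\ge1/2$, this proves \eqref{eq:low}.

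Every arc is assigned to at least one chain. By the Cauchy--Schwarz inequality within each range of lengths,
\[
\sum_j\sqrt{2^ja_jb_j}\ \ge\sum_v\ \sum_{\text{arcs of }v}\sqrt{\frac\gamma2\cdot\frac1M\cdot\frac{w_v\gamma}{\delta_v}}
=\frac1{\sqrt2}\sum_vw_v\sqrt{\frac{\delta_v}{M_v}}\ \ge\frac{B-1}{\sqrt2}.
\]
At most $\log_2(2\delta_{\max})$ terms on the left are nonzero, so
\begin{equation}\label{eq:B}
B^2\lesssim\log(2\delta_{\max})\Big(1+\sum_j2^ja_jb_j\Big).
\end{equation}
This gives the second claim. If no two chains share a class, put $\varepsilon_j=2^ja_j^2=2^ja_jb_j$. The last claim follows from
\begin{equation}\label{eq:A}
\sum_j\varepsilon_j\le A\le2\sum_{i,j}2^{-|i-j|/2}\sqrt{\varepsilon_i\varepsilon_j}\le12\sum_j\varepsilon_j .
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
Let $\Psi(h)=h^{-1}\sum_{k<h}\Phi_k$ and $\sigma=1+2\sup_{j\ge0}(\Psi(2^j)-\Phi_0)$. This number is finite because $X$ is compact. Summing Lemma~\ref{lem:basic} gives $\rho(2^j)^2\le2^j\sigma$. By shift invariance,
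\[
\Psi(2h)-\Psi(h)=\frac12\Av\Big[\frac1h\sum_{k<h}\big(\phi_{t+k}(x_{t-h})-\phi_{t+k}(x_t)\big)\Big].
\]
Condition on the states and iterates up to time $t$. The conditional mean of $h^{-1}\sum_{k<h}\phi_{t+k}$ is a combination of the $f_i$ whose weights are within
\[
\eta(h)=\frac2M\sum_\ell\min\{1,\tau_\ell/h\}
\]
of $\omega$ in the $\ell_1$ norm. Its difference from $f$ is thus $\eta(h)$-Lipschitz on $X$. Since $\Av[f(x_{t-h})-f(x_t)]=0$, we obtain $\Psi(2h)-\Psi(h)\le\eta(h)\rho(h)/2$. Consequently
\[
\sigma\le1+\sqrt\sigma\sum_{j\ge0}2^{j/2}\eta(2^j)\lesssim1+\sqrt\sigma\,\frac1M\sum_\ell\sqrt{\tau_\ell},
\]
and so $\sigma\lesssim(M^{-1}\sum_\ell\sqrt{\tau_\ell})^2$. The same conditioning shows that $\Psi(h)\to\Av f(x_t)$. As $\Phi_0\le f^*+1/2$, it follows that $\Av f(x_t)-f^*\le\sigma/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The chain of inequalities follows from the two theorems, \eqref{eq:B}, \eqref{eq:A} and $A\ge1$. Power means increase with their order, so Theorem~\ref{th:up} covers $\alpha\ge1/2$. For $\alpha<1/2$, take $M-1$ cycles of length one and one of length $\lceil M^{1/\alpha}\rceil$. The power mean stays bounded as $M\to\infty$, whereas $A\ge M^{1/\alpha-2}\to\infty$.
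\end{proof}

Random phases on a cycle have discrepancy of order $M^{-1/2}$, which suggests an error of order $m/\sqrt M$. To reach $m/M$, we split each function into a linear part and a nonnegative part. For the second part, it suffices that the density of the chains be correct within a factor of two.

\begin{proof}[Proof of Theorem~\ref{th:phase}]
Fix the phases and an instance. We may assume that $0$ is a minimizer and that $f_i(0)=0$ for all $i$. By the optimality condition, there are $g_i^*\in\partial f_i(0)$ with $\ip{\sum_i\omega_ig_i^*}{x}\ge0$ on $X$. Put $\sigma=1+2\max_k(\Phi_k-\Phi_0)$. Lemma~\ref{lem:basic} gives $\rho(h)^2\le\sigma h$. The mean of $\Phi_k$ over a full period is $\Av f(x_t)$, so $\Av f(x_t)-f^*\le\sigma/2$.

On cycle $v$, define
\[
H_v(p)=\Av\ip{g^*_{(v,p+t)}}{x_t},\qquad G_v(p)=\Av f_{(v,p+t)}(x_t)-H_v(p)\ge0 .
\]
Shift invariance gives $|G_v(p+h)-G_v(p)|\le2\sqrt{\sigma|h|}$. For a function $F$ on $\Z_{\delta_v}$, let $\bar F$ be its mean, and let $F^{[k]}$ be the mean of $F(p_\ell+k)$ over the chains of the cycle. We claim that there are $Z_v$, depending only on the phases, such that $\EE Z_v^2\lesssim\lceil\delta_v/M_v\rceil$ and, for all $k$,
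\begin{equation}\label{eq:Z}
G_v^{[k]}\le2\bar G_v+Z_v\sqrt\sigma,\qquad
\bar G_v\le2G_v^{[0]}+Z_v\sqrt\sigma,\qquad
|H_v^{[k]}-\bar H_v|\le Z_v\sqrt\sigma .
\end{equation}

The first two inequalities are Lemma~\ref{lem:bal}. For the third, let $z_r=\delta_v\Av(1_{\{t\equiv r\}}x_t)$ for $r\in\Z_{\delta_v}$. Then $H_v(p)=\delta_v^{-1}\sum_r\ip{g^*_{(v,p+r)}}{z_r}$, and Jensen's inequality gives $\delta_v^{-1}\sum_r\|z_{r+h}-z_r\|^2\le\sigma h$. Use normalized Fourier coefficients with frequencies $q\in(-\delta_v/2,\delta_v/2]$. For a power of two $K\le\delta_v/2$, the choice $h=\max\{1,\lfloor\delta_v/(4K)\rfloor\}$ puts $|q|h/\delta_v$ in $[1/8,1/2]$ whenever $K\le|q|<2K$. By Parseval's identity,
\[
\sum_{K\le|q|<2K}\|\hat z_q\|^2\lesssim\sigma\delta_v/K,\qquad\sum_q\|\hat g^*_q\|^2\le1 .
\]
Let $\chi_q$ be the mean of $e^{2\pi\mathrm iqp_\ell/\delta_v}$ over the chains of the cycle. Then
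\[
|H_v^{[k]}-\bar H_v|^2\le\Big(\sum_{q\ne0}|\chi_q|\,\|\hat g_q^*\|\,\|\hat z_q\|\Big)^2
\lesssim\sigma\sum_K\frac{\delta_v}K\max_{K\le|q|<2K}|\chi_q|^2 .
\]
Since $\EE|\chi_q|^4\le3/M_v^2$ for $q\ne0$, the maximum has expectation at most $\sqrt{6K}/M_v$. The sum over $K$ therefore has expectation $O(\delta_v/M_v)$, which proves the claim.

Put $Z=\sum_vw_vZ_v$ and $G=\sum_vw_vG_v^{[0]}$. We have $\Phi_k=\sum_vw_v(G_v^{[k]}+H_v^{[k]})$, $\Phi_0\le1/2$ and $\sum_vw_v\bar H_v\ge0$. Thus \eqref{eq:Z} gives
\[
G\le\tfrac12+Z\sqrt\sigma,\qquad \Phi_k-\Phi_0\le3G+5Z\sqrt\sigma .
\]
Hence $\sigma\le4+16Z\sqrt\sigma$ and $\up\lesssim1+Z^2$. Minkowski's inequality gives $\EE Z^2\lesssim B^2$.

It remains to prove the lower bound on a single cycle. By \eqref{eq:low} we may assume that $r=m/M\ge1$. There are at least $b_jm/2^{j+1}$ arcs with length in $[2^j,2^{j+1})$, so $\sum_j2^ja_jb_j\ge(r/2)\sum_jb_j^2$. Arcs shorter than $r/4$ cover at most a quarter of the edges of the cycle. An edge in an arc longer than $16r$ has at least $7r$ consecutive unoccupied agents on one side, which has probability at most $2e^{-7}$. So arcs with length in $[r/4,16r]$ have expected total mass at least $1/2$. They involve at most seven values of $j$, whence $\EE\sum_jb_j^2\ge1/28$.
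\end{proof}

The proof of Theorem~\ref{th:up} allows the iterates to move at the largest admissible rate on all time scales at once. When the periods are well spread, the rates on the different scales have a bounded sum.

\begin{proof}[Proof of Theorem~\ref{th:typ}]
The lower bound is in Theorem~\ref{th:low}. Let $N_j=Ma_j$, $\varepsilon_j=2^ja_j^2$ and $A_0=\sum_j\varepsilon_j$. These numbers are not random, and $A\asymp A_0$ by \eqref{eq:A}. Sums containing $\varepsilon_j$ run over the $j$ with $N_j>0$. For such $j$, let $\Delta_j$ be the largest discrepancy, over intervals, between the empirical distribution of $\{d_\ell/2^j:j_\ell=j\}$ and the uniform distribution on $[1,2]$. We first show that, for all values of the lengths,
\begin{equation}\label{eq:det}
\up\lesssim J+1+A_1,\qquad A_1=\sum_j\varepsilon_j\big(1+\Delta_j^{1/2}(J-j+1)^2\big).
\end{equation}

Fix an instance. Put $\sigma_k=\rho(2^k)^2/2^k$ and $\tilde\sigma_j=\sum_{k\ge0}2^{-|k-j|/2}\sigma_k$; these are finite since $\rho$ is bounded. The sequence $h\mapsto\Av\ip{x_{t+h}}{x_t}$ is positive definite. By Herglotz's theorem, there is a finite measure $\mu$ on $[-\pi,\pi]$ with
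\[
\Av\Big\|\sum_hc_hx_{t-h}\Big\|^2=\int\Big|\sum_hc_he^{-\mathrm ih\theta}\Big|^2d\mu
\]
for all finitely supported real $(c_h)$. The set $\{\pi2^{-k-1}<|\theta|\le\pi2^{-k}\}$ has measure at most $2^k\sigma_k$, because $|e^{\mathrm i2^k\theta}-1|\ge1$ there. Summing over these sets gives
\begin{equation}\label{eq:shell}
\int\min\{|2^j\theta|^{3/2},|2^j\theta|^{1/2}\}\,d\mu\lesssim2^j\tilde\sigma_j .
\end{equation}
In particular, $\rho(h)^2\lesssim2^j\tilde\sigma_j$ for $h\le2^{j+1}$.

If $d_\ell$ divides $h$, chain $\ell$ uses the same function at the times $t$ and $t-h$. Convexity and shift invariance then give $\psi_\ell(h)\le0$. Subtracting $\psi_\ell(d_\ell\lfloor h/d_\ell\rfloor)$ from $\psi_\ell(h)$ in Lemma~\ref{lem:basic}, and summing over $h<H=2^k$, we get
\begin{equation}\label{eq:D}
\sigma_k\le1+\frac2M\sum_\ell\Big(\int|D_\ell|^2d\mu\Big)^{1/2},\qquad
D_\ell(\theta)=\frac1H\sum_{h<H}\big(e^{-\mathrm ih\theta}-e^{-\mathrm id_\ell\lfloor h/d_\ell\rfloor\theta}\big).
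\end{equation}
Consider the chains with $j_\ell=j$. Put $L=2^j$ and $\eta=2^{-|k-j|/2}$.

If $k\le j$, then $|D_\ell|\le\min\{2,H|\theta|\}$. By \eqref{eq:shell}, $\int|D_\ell|^2d\mu\lesssim H\tilde\sigma_k\le\eta L\tilde\sigma_j$.

If $k>j$, split the sum defining $D_\ell$ into blocks of $d_\ell$ terms and a remainder. The complete blocks form a geometric series. With $u=L|\theta|$, this gives
\[
|D_\ell(\theta)|\lesssim\min\{1,u\}\,\min\Big\{1,\frac{\eta^2}{\dist(d_\ell\theta,2\pi\Z)}\Big\}.
\]
For $u\le1$ the distance is at least $u$, so $|D_\ell|^2\lesssim\min\{u,\eta^2\}^2\le\eta u^{3/2}$. For $u>1$ we have $|D_\ell|\lesssim\eta$ unless the distance is at most $\eta$. That condition confines $d_\ell/L$ to at most $3u$ intervals of length at most $2\eta/u$. It thus holds for a fraction at most $6\eta+3u\Delta_j$ of these chains, and the mean of $|D_\ell|^2$ over them is
\[
\lesssim\min\{1,\eta+u\Delta_j\}\le(\eta+\Delta_j^{1/2})u^{1/2}.
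\]
By \eqref{eq:shell}, the mean of $\int|D_\ell|^2d\mu$ is $O((\eta+\Delta_j^{1/2})L\tilde\sigma_j)$.

Substituting both cases in \eqref{eq:D} and using the concavity of the square root,
\[
\sigma_k\lesssim1+\sum_j\sqrt{\varepsilon_j\tilde\sigma_j}\,\big(2^{-|k-j|/4}+\Delta_j^{1/4}1_{\{k>j\}}\big).
\]
Let $S=\sum_{j\le J}\tilde\sigma_j$, and note that $S\lesssim\sum_k2^{-(k-J)_+/2}\sigma_k$. It follows that
\[
S\lesssim J+1+\sum_j\sqrt{\varepsilon_j\tilde\sigma_j}\,\big(1+\Delta_j^{1/4}(J-j+1)\big)\lesssim J+1+\sqrt{A_1S},
\]
so $S\lesssim J+1+A_1$. On the other hand, shift invariance gives
\[
\Av f(x_t)-\Phi_0=\frac1M\sum_\ell\frac1{d_\ell}\sum_{h<d_\ell}\Av\big[f_{s_\ell(t+1)}(x_{t-h})-f_{s_\ell(t+1)}(x_t)\big]
\lesssim\sum_j\sqrt{\varepsilon_j\tilde\sigma_j}\le\sqrt{A_0S}.
\]
This proves \eqref{eq:det}.

We now take expectations. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart} says that the empirical distribution function of $N$ independent samples deviates from the true one by more than $z$ with probability at most $2e^{-2Nz^2}$. Allowing for the rounding to integers, it gives $\EE\Delta_j^{1/2}\lesssim N_j^{-1/4}+2^{-j/2}$. Since $2^J/M^2\le\varepsilon_J\le A_0$,
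\[
\varepsilon_jN_j^{-1/4}=\varepsilon_j^{7/8}(2^j/M^2)^{1/8}\le2^{-(J-j)/8}A_0,
\qquad
\varepsilon_j2^{-j/2}=a_j\sqrt{\varepsilon_j}\le a_j\sqrt{A_0}.
\]
Therefore $\EE A_1\lesssim A_0+(J+1)^2\sqrt{A_0}\lesssim A_0+(J+1)^4$.
\end{proof}

\begin{remark}
For $M=1$ and one cycle, Corollary~\ref{cor} recovers the order $m$ of~\cite{NB}. Several devices above are borrowed. Building a convex function from prescribed subgradients is classical; see~\cite{THG}. Spending a new orthogonal direction on each step is common in nonsmooth lower bounds~\cite{BFGT,KLMS}. Comparison with an earlier iterate is used in~\cite{SZ}. The dyadic sum in Theorem~\ref{th:up} is modelled on the Maxwell--Woodroofe condition~\cite{MW,PU}, and estimates of order one half in time for evolution inequalities appear in~\cite{Savare}.
\end{remark}

\begin{remark}
The functions in our lower bounds are differentiable at the points where they are queried, so no rule for choosing subgradients avoids the error. After rescaling, the orbit has radius $\lambda CR$, with $R$ depending only on the network. Any fixed ball about the origin can therefore serve as $X$ when $\lambda$ is small. The functions depend on $\lambda$, and the construction of Lemma~\ref{lem:real} uses at least $Q$ dimensions.
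\end{remark}

\section{An example with exceptional periods}\label{sec:ex}

The randomness in Theorem~\ref{th:typ} cannot be dropped. In the following network, some cycles drive the iterates around circles of incommensurate periods. Over a long range of times these circles never return together. A fixed convex function can then tell those times apart and push the iterates on many slower scales at once.

\begin{theorem}\label{th:ex}
For every sufficiently large integer $\kappa$, there is a cyclic network with one chain per cycle such that
\[
\log_2\delta_{\max}=14\kappa,\qquad A\asymp\kappa^5,\qquad \lo\gtrsim\kappa^{11/2}\asymp A\sqrt{\log\delta_{\max}} .
\]
Changing each length by a factor smaller than two produces a network with $\up\lesssim\kappa^5$.
\end{theorem}

\begin{proof}
Let $\mathcal G$ and $\mathcal H$ be the sets of integers in $(4\kappa,5\kappa]$ and $(6\kappa,7\kappa]$, and let $M=2^{7\kappa}$. For $i\in\mathcal G\cup\mathcal H$, group $i$ consists of $MW_i$ cycles, where $W_i=\kappa^22^{-i}$. Their common length is the integer $q_i\in[4^i,2\cdot4^i)$ of Lemma~\ref{lem:per} if $i\in\mathcal G$, and $4^i$ if $i\in\mathcal H$. The remaining fraction $W_0\ge1/2$ of the cycles have length one and form group $0$. Each group $i\ne0$ has $\varepsilon_{2i}=\kappa^4$, so $A\asymp\kappa^5$ by \eqref{eq:A}. The last assertion now follows from Theorem~\ref{th:typ}.

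Let $Q\ge4\delta_{\max}$ be a common multiple of the lengths. Put $\sigma=c_1\kappa^5/2$, with $c_1$ from Lemma~\ref{lem:per}, and $R_i=W_iq_i$. In mutually orthogonal blocks, define
\[
u^i_t=R_i\Big(\cos\frac{2\pi t}{q_i},\sin\frac{2\pi t}{q_i}\Big)\quad(i\in\mathcal G),\qquad
z_t=\big(\sqrt\sigma\,2^{-i}y_t^{4^i}\big)_{i\in\mathcal H},
\]
and let $x_t=z_t+\sum_{i\in\mathcal G}u_t^i$. Chains in a group $i\in\mathcal H$ receive the zero vector. Chains in a group $i\in\mathcal G$ and in group $0$ receive, respectively,
\[
g^i_t=\frac{u_t^i-u_{t+1}^i}{W_i}-\frac{u_t^i}{R_i},\qquad
g^0_t=\frac1{W_0}\Big(z_t-z_{t+1}+\sum_{i\in\mathcal G}W_i\frac{u_t^i}{R_i}\Big).
\]
For large $\kappa$ all norms are at most $10$. The mean over the chains is $x_t-x_{t+1}$.

We check \eqref{eq:int}. In the groups $i\ne0$ its left side is zero. In group $0$, for $-Q/2<h\le Q/2$,
\[
W_0\ip{g_t^0}{x_{t+h}-x_t}=\ip{z_t-z_{t+1}}{z_{t+h}-z_t}-\sum_{i\in\mathcal G}W_iR_i\Big(1-\cos\frac{2\pi h}{q_i}\Big).
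\]
By Lemma~\ref{lem:tent}(iii), the first term on the right is at most
\[
\sum_{i\in\mathcal H,\ 4^i>|h|}\sigma4^{-i}|h|\le2\sigma\min\{1,4^{-6\kappa}|h|\}.
\]
This term is nonpositive for $|h|\ge4^{7\kappa}$, and it is at most $1/2$ for $|h|<4^{5\kappa+1}$. For the remaining $h$, Lemma~\ref{lem:per} and $W_iR_i\ge\kappa^4$ show that the subtracted sum is at least $c_1\kappa^5=2\sigma$. So \eqref{eq:int} holds.

We have $\beta_I\le R_i$ in a group $i\in\mathcal G$, and $\beta_I=0$ in the other groups. Hence $\sum_I\omega(I)\beta_I\le2\kappa^5$. At any time $t$, at least half of the agents of a group $i\in\mathcal H$ have all their visits at distance at least $4^i/4$ from $t$. For them, Lemma~\ref{lem:tent} gives $\dist(x_t,S_I)\ge\sqrt\sigma\,2^i/28$. By Lemma~\ref{lem:real},
\[
169\,\lo\ge\kappa^3\sqrt\sigma/56-2\kappa^5-1\gtrsim\kappa^{11/2}
\]
for large $\kappa$.
\end{proof}

\section{Conclusions}\label{sec:con}

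On disjoint cycles and with exact subgradients, the long-run mean error of MISSA is controlled by the power mean of order $1/2$ of the periods, and by no power mean of lower order. The lower bounds depend only on the periods and on the placement of the chains, so tuning the transition probabilities within the periodic classes cannot remove them. With one chain per cycle, the largest possible ratio $\up/A$ lies between the orders $\sqrt{\log\delta_{\max}}$ and $\log\delta_{\max}$; we have not determined it. The effects of a fixed dimension and of subgradient errors also remain to be studied.

\appendix
\section{Preliminary results}

\begin{lemma}\label{lem:tent}
Let $L\ge8$ be a power of two and let $Q\ge4L$. There are vectors $y_t=y_t^L\in\R^Q$, $t\in\Z_Q$, such that, for $-Q/2<h\le Q/2$:
\begin{enumerate}
\item[(i)] $\|y_t-y_{t+1}\|\le1$ and $\|y_t\|\ge L/28$;
\item[(ii)] $\ip{y_t}{y_{t+h}}=0$ if $|h|\ge L/4$;
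\item[(iii)] $\ip{y_t-y_{t+1}}{y_t}\ge0$ and $\ip{y_t-y_{t+1}}{y_{t+h}-y_t}\le|h|\,1_{\{-L<h<0\}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let coordinate $r$ of $y_t$ be $L^{-1/2}(L/8-\dist(t-r,Q\Z))_+$. One step changes $L/4$ coordinates by $L^{-1/2}$ each, and $\|y_t\|^2\ge\frac2{3L}(L/8)^3$. This gives (i). In (ii) the supports are disjoint.

The function $\Gamma(h)=\ip{y_0}{y_h}$ is a convolution of two even, nonnegative, unimodal sequences. It is therefore even, nonnegative, and nonincreasing on $[0,Q/2]$. The two inner products in (iii) equal $\Gamma(0)-\Gamma(1)\ge0$ and $[\Gamma(h)-\Gamma(h-1)]-[\Gamma(0)-\Gamma(1)]$. The latter is nonpositive for $h\ge0$ and for $h\le-L$, and it is always at most $|h|$ by (i).
\end{proof}

\begin{lemma}\label{lem:bal}
Let $p_1,\dots,p_N$ be independent and uniform on $\Z_d$. There is a function $Z$ of these points, with $\EE Z^2\lesssim1+d/N$, that has the following property. If $G:\Z_d\to[0,\infty)$ has mean $\bar G$ and satisfies $|G(p+h)-G(p)|\le K\sqrt{|h|}$ for all $p$ and $h$, then
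\[
\frac1N\sum_\ell G(p_\ell)\le2\bar G+KZ,\qquad\bar G\le\frac2N\sum_\ell G(p_\ell)+KZ .
\]
\end{lemma}

\begin{proof}
Let $Z$ be the smallest nonnegative number with this property. Write $p_\ell=\lfloor U_\ell\rfloor$ with $U_\ell$ independent and uniform on $[0,d)$. Call an interval $I$ \emph{balanced} if the number of points $U_\ell$ in it is between one half and twice $N|I|/d$. Starting from $[0,d)$, bisect an interval whenever both of its halves are balanced. Intervals shorter than $d/(2N)$ are never balanced, so the process ends with a partition into balanced intervals.

On a part $I$, the function $G(\lfloor\cdot\rfloor)$ varies by at most $K\sqrt{|I|+1}$. Comparing the two means on each part gives $Z\le2\sum_I(|I|/d)\sqrt{|I|+1}$. A dyadic interval of length $d2^{-k}$ is a part only if one of its halves is unbalanced. By Chernoff's bound, this has probability at most $4e^{-cN2^{-k}}$ for an absolute $c>0$. Jensen's inequality now gives
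\[
\EE Z^2\lesssim1+\sum_{k\ge0}d2^{-k}e^{-cN2^{-k}}\lesssim1+d/N .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:per}
There is an absolute $c_1>0$ such that, for all large $\kappa$, some integers $q_i\in[4^i,2\cdot4^i)$, $4\kappa<i\le5\kappa$, satisfy
\[
\sum_i\Big(1-\cos\frac{2\pi h}{q_i}\Big)\ge c_1\kappa\qquad\text{for all integers }h\in[4^{5\kappa+1},4^{7\kappa}].
\]
\end{lemma}

\begin{proof}
Draw $\alpha_i$ independently and uniformly from $[0.6\cdot4^{-i},0.9\cdot4^{-i}]$, and let $\eta=4^{-17}$. For each $h$ in the range, $h\alpha_i$ is uniform on an interval of length at least one. Hence it is within $\eta$ of an integer with probability at most $4\eta$. This happens for at least half of the indices with probability at most $2^\kappa(4\eta)^{\kappa/2}=4^{-15\kappa/2}$. By a union bound, some choice of the $\alpha_i$ avoids this event for every $h$.

Let $q_i$ be an integer nearest to $1/\alpha_i$. Then $|h/q_i-h\alpha_i|\le4^{7\kappa-2i}\le\eta/2$ for large $\kappa$. So, for every $h$, at least half of the terms are at least $1-\cos(\pi\eta)$.
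\end{proof}

\end{document}
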